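# Zero, One or Infinity: The Logical Depth of Networks with a Piecewise Analytic Activation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Castro and Trillas wrote networks with one hidden layer as linear combinations of Łukasiewicz propositions, each modified once by the activation function. We determine when a bounded nesting of modifiers describes exactly the networks of every depth and input dimension. Take sums, products, maxima, minima and real constants as connectives, and a continuous activation with finitely many analytic pieces. The nesting required is 0 if the pieces are polynomials, 1 if they are rational and one has a real pole, and infinite otherwise. If some piece is transcendental, it stays infinite when all semialgebraic connectives and all analytic modifiers are allowed. For logistic networks with $L$ hidden layers the worst case is then exactly $\lceil L/2\rceil$. It also follows that, for every non-affine activation analytic on $\mathbb R$, each further hidden layer yields functions that no increase of width can produce exactly.

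**Keywords.** Feedforward Networks, Łukasiewicz Logic, Hedges, Depth Hierarchy, Functional Transcendence.

## 1 Introduction

Networks with a piecewise linear activation can be read as formulas of Łukasiewicz logic and its extensions [7, 1, 22, 12]. For other activations, Castro and Trillas [7] proposed reading the activation as a linguistic modifier, or *hedge*. If a squashing function $\psi$ is 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, they write every network with one hidden layer, on a bounded set, as

$$f(x)=\sum_{j=1}^k\beta_j\,\psi\big(P_j(t_j(x))\big),\qquad (I)$$

where the $P_j$ are Łukasiewicz propositions and the $t_j$ are affine maps into a unit cube. They ask whether other logics admit a similar result.

In (I) the hedge is never nested. One may hope for something comparable for deep networks, because depth can disappear unexpectedly. Every ReLU network equals one with two hidden layers [6]. Two levels of continuous hedges express every continuous function on a cube [14]. We will decide for which piecewise analytic activations this hope is justified.

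We first fix the terminology. A *$\psi$-network with $L$ hidden layers* is a real function $A_L\circ\psi\circ A_{L-1}\circ\dots\circ\psi\circ A_0$ on $[0,1]^n$. The $A_i$ are real affine maps, $\psi$ acts coordinatewise, and $n$ and the widths are arbitrary.

A *connective* is any semialgebraic function of finitely many real arguments. This covers linear combinations and the connectives of the Łukasiewicz, Gödel and product logics. A *hedge* is a real function on an interval that is analytic on a dense open subset. A *formula* is built from variables by connectives and hedges. Its *depth* is the largest number of nested hedges, and its length is unrestricted.

A *$\psi$-formula* uses only real constants, $+$, $\times$, $\max$, $\min$ and the hedge $\psi$. On bounded sets, and up to affine rescaling, these are the operations of Łukasiewicz logic with product and truth constants. Let $\nu(\psi)$ be the least $e$ such that every $\psi$-network equals a $\psi$-formula of depth at most $e$. Put $\nu(\psi)=\infty$ if there is no such $e$.

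Call $\psi:\mathbb R\to\mathbb R$ *piecewise analytic* if it is continuous, and analytic outside a finite set. Its *pieces* are its restrictions to the complementary intervals. For every such $\psi$ we will prove (Theorem 2) that

$$\nu(\psi)=\begin{cases}0&\text{if all pieces are polynomials,}\\ 1&\text{if all pieces are rational and one of these rational functions has a real pole,}\\ \infty&\text{otherwise.}\end{cases}\qquad (II)$$

We will also obtain the following.

- a) If some piece is transcendental, the depth stays unbounded when all connectives and all hedges are allowed. For logistic networks with $L$ hidden layers the worst case is exactly $\lceil L/2\rceil$.
- b) For such activations, the multilayer form of the question in [7] has a negative answer in every logic that becomes semialgebraic after a piecewise analytic change of the truth scale. The Frank and Hamacher logics are examples.
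- c) For every non-affine $\psi$ analytic on $\mathbb R$, and every $L$, some network with $L+1$ hidden layers equals no network with fewer.

The closest earlier results are the identifiability theorems of Fefferman [9] and of Vlačić and Bölcskei [21]. They give c) for $\tanh$ and related meromorphic activations, by comparing networks with the same activation. Ostrowski [15] found analytic functions given by no formula at all, because they satisfy no algebraic differential equation. Logistic networks do satisfy such equations. The differential constraints of [10] depend on the width.

Our main tool, Lemma 4, is a statement of Ax–Schanuel type. Its use of differentials comes from Ax [2], and [3] proves related results for geometric structures. The elimination in Lemmas 2 and 6 is Abel's method from web geometry [17]. Lemma 3 is the dual of a known argument on subdirect products [5].

Section 2 treats transcendental activations. Section 3 treats algebraic ones and proves (II). Section 4 discusses the limits of the results.

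## 2 Transcendental networks are not formulas of bounded depth

We work in the field $M$ of meromorphic functions on a polydisc $U\subset\mathbb C^n$. To *shrink* is to replace $U$ by a smaller polydisc, with any centre; this enlarges $M$. A *slice* is obtained by fixing some of the variables.

**Definition.** For nonconstant $u\in M$, let $E(u)$ be the field of all $f\in M$ such that $\nabla f=f'\,\nabla u$ for some $f'\in M$. Let $K_0$ consist of the elements of $M$ algebraic over $\mathbb C(x_1,\dots,x_n)$. Let $K_{e+1}$ consist of those algebraic over the field generated by all $E(u)$ with $u\in K_e$.

Near a general point, an element of $E(u)$ is a holomorphic function of $u$, and $f\mapsto f'$ is differentiation with respect to $u$.

**Lemma 1.**

1. $K_e$ is closed under the partial derivatives $\partial_i$, and membership in $K_e$ survives shrinking.
2. After shrinking, finitely many given elements of $K_e$ restrict to elements of $K_e$ on every slice.
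3. A formula of depth at most $e$ on a nonempty open subset of $\mathbb R^n$ extends, near some point of that set, to an element of $K_e$.

*Proof.* Part 1 follows by induction from $\partial_if=f'\partial_iu$.

For part 2, membership is witnessed by finitely many functions, polynomial equations and relations $f\in E(u)$. Shrink until the functions are holomorphic, the leading coefficients have no zeros, and each such $f$ is a holomorphic function of its $u$. The witnesses then restrict to every slice. If $u$ becomes constant, so does $f$.

For part 3, use induction on the formula. The domain of a connective $S$ splits into finitely many semialgebraic analytic manifolds. On each, $S$ is analytic and satisfies a polynomial equation $Q(y,S(y))=0$ with $Q(y,\cdot)\ne0$ [4]. On a smaller open set the analytic arguments of $S$ stay in one of these manifolds. The result is then analytic, and algebraic over the arguments. The argument of a hedge is either constant or, on a smaller open set, stays where the hedge is analytic. ■

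Let $\Omega$ be the $M$-space of Kähler differentials of $M$ over $\mathbb C$. Recall that $df_1,\dots,df_k$ are linearly independent exactly when $f_1,\dots,f_k$ are algebraically independent over $\mathbb C$. Independence of forms is therefore preserved by field extensions, and in particular by shrinking. Put

$$\delta f=df-\sum_i\partial_if\,dx_i,\qquad \omega_u(f)=df-f'du=\delta f-f'\delta u\quad(f\in E(u)).$$

Let $W(u)$ and $V(u)$ be the spans of the $\omega_u(f)$ over $E(u)$ and over $M$, respectively. They depend only on the field $E(u)$. Let $\Lambda_e$ be the $M$-span of $\delta K_e$. The independence criterion and induction give

$$\delta f\in\Lambda_e\iff f\in K_e,\qquad \Lambda_0=0,\qquad \Lambda_{e+1}=\sum_{u\in K_e\setminus\mathbb C}V(u).\qquad(1)$$

The Lie derivatives $\mathcal L_i(f\,dg)=\partial_if\,dg+f\,d\partial_ig$ commute with $d$. They satisfy $\mathcal L_i\delta f=\delta\partial_if$ and $\mathcal L_i\omega_u(f)=\partial_iu\;\omega_u(f')$. So they preserve $\Lambda_e$ and $V(u)$. On $W(u)$ we have $\mathcal L_i=(\partial_iu)D$, where

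$$D(g\,\omega_u(f))=g'\omega_u(f)+g\,\omega_u(f').$$

Call a form *flat* if every $\mathcal L_i$ kills it, and let $\Phi(u)$ be the space of flat forms in $W(u)$. We will use three facts.

- (F1) If $E(u)\ne E(w)$, then $V(u)\cap V(w)=0$. Indeed, near a general point $u$ and $w$ are independent coordinates, so the two fields are algebraically independent.
- (F2) Flat forms independent over $\mathbb C$ are independent over $M$. To see this, normalize one coefficient of a shortest relation to 1 and apply the $\mathcal L_i$.
- (F3) A $D$-stable subspace of $W(u)$ of finite dimension over $E(u)$ acquires a flat basis after shrinking. This amounts to solving a linear differential system in $u$.

In the next two lemmas the fields $E_j=E(u_j)$, $0\le j\le m$, are pairwise different, and $W_j,V_j,\Phi_j$ are the corresponding spaces.

**Lemma 2.** If $V_0\cap(V_1+\dots+V_m)\ne0$, then after shrinking $\Phi_0\cap(\Phi_1+\dots+\Phi_m)\neq0$.

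*Proof.* Let $\xi_0+\dots+\xi_m=0$ with $\xi_j\in V_j$ and $\xi_0\ne0$. For $j\ge1$ choose $X_j=\sum_ic_{ij}\mathcal L_i$, with $c_{ij}\in M$, such that

$$\sum_ic_{ij}\partial_iu_j=0,\qquad\sum_ic_{ij}\partial_iu_0=1.$$

Then $X_j$ preserves every $V_k$, kills $W_j$, and acts as $D$ on $W_0$.

The iterates under $X_j$ of an element of $V_j$ stay in a finite-dimensional $M$-space. So some monic polynomial in $X_j$, with coefficients in $M$, kills that element. Choose such a polynomial $Q_1$ for $\xi_1$, then $Q_2$ for $Q_1\xi_2$, and so on. The product $Q_m\cdots Q_1$ kills $\xi_1,\dots,\xi_m$, and hence $\xi_0$.

We have $\xi_0\in M\otimes_{E_0}N$ for a finitely generated $E_0[D]$-module $N\subset W_0$. This ring is Euclidean on both sides, so $N$ is the direct sum of a free module and a module $T$ of finite dimension over $E_0$ [13, Ch. 3]. On the free part tensored with $M$, each $X_j$ raises the degree in $D$ by exactly one. Each $Q_j$ is therefore injective there, and $\xi_0\in M\otimes T$.

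By (F3), $\xi_0\in M\Phi_0$ after shrinking. In the same way $\xi_j\in M\Phi_j$ for every $j$. Now apply (F2). ■

**Definition.** A complex space of flat forms is *triangular* if it has a finite basis $\theta_1,\dots,\theta_s$ with $d\theta_k\in\bigwedge^2_{\mathbb C}\langle\theta_1,\dots,\theta_{k-1}\rangle$ for every $k$.

Finite sums of triangular spaces are triangular. By (F2), exterior powers over $\mathbb C$ of a space of flat forms embed in the exterior powers of $\Omega$.

**Lemma 3.** After shrinking, any given element of $\Phi_0\cap(\Phi_1+\dots+\Phi_m)$ lies in a triangular subspace of this intersection.

*Proof.* We first show that $\eta\in\Phi_j$ implies $d\eta\in\bigwedge^2_{\mathbb C}\Phi_j$ after shrinking. Write $d\eta=\alpha+du_j\wedge\beta$ with $\alpha\in\bigwedge^2W_j$ and $\beta\in W_j$. Contraction with $\partial_i$ kills $W_j$. By Cartan's formula it also kills $d\eta$, so $\beta=0$.

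Write the antisymmetric tensor $d\eta$ as a shortest sum $\sum\alpha_k\otimes\beta_k$ over $E_j$. The $\alpha_k$ and the $\beta_k$ are bases of the same space. This space is $D$-stable because $d\eta$ is flat. In a flat basis supplied by (F3), the coefficients of $d\eta$ have derivative zero, as required.

Now put $B_r=\Phi_1+\dots+\Phi_r$ and $I_r=\Phi_0\cap B_r$. Let $\eta\in I_r$. After shrinking,

$$d\eta\in{\textstyle\bigwedge^2}\Phi_0\cap\Big({\textstyle\bigwedge^2}B_{r-1}+{\textstyle\bigwedge^2}\Phi_r\Big).$$

So $d\eta$ vanishes when the first tensor factor is reduced modulo $B_{r-1}$ and the second modulo $\Phi_r$. Since $\Phi_0\cap\Phi_r=0$, we get $d\eta\in I_{r-1}\otimes\Phi_0$. By antisymmetry $d\eta\in\bigwedge^2I_{r-1}$. The lemma follows by induction on $r$, starting from $I_0=0$. ■

We need three results from Hodge theory. Let $Y$ be a smooth connected affine complex variety with base point $y$. Fix $c\ge1$, and let $\mathfrak g(Y)$ be the rational Malcev Lie algebra of the largest quotient of $\pi_1(Y,y)$ of nilpotency class at most $c$. Classes in $H^1(Y,\mathbb C)$ are linear functionals on $\mathfrak g(Y)_{\mathbb C}$.

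- (H1) The algebra $\mathfrak g(Y)$ has a mixed Hodge structure, functorial in $(Y,y)$ and compatible with that of $H_1(Y)$. With $G=\exp\mathfrak g(Y)_{\mathbb C}$, there is a functorial holomorphic germ $(Y,y)\to(G/F^0G,1)$, the higher Albanese map. Its abelianization is the Albanese map, given by integrating the logarithmic forms in $F^1H^1(Y)$. See [11, §5] and [19, §4].
- (H2) Mixed Hodge structures have a functorial bigrading $I^{p,q}$ with $F^0=\bigoplus_{p\ge0}I^{p,q}$. See [8] and [19, Lemma 2.1].
- (H3) For every mixed Hodge substructure $H\subset H^1(Y,\mathbb Q)$ there is a morphism from $Y$ to a semi-abelian variety $A$ that identifies $H^1(A,\mathbb Q)$ with $H$, and the invariant forms of $A$ with $F^1H$. Here $A$ is the quotient of the Albanese variety given by [8, III, §10.1].

Put $\mathfrak g^-=\bigoplus_{p<0}I^{p,q}$. The map $\xi\mapsto\exp(\xi)F^0G$ is a functorial local chart from $\mathfrak g^-$ to $G/F^0G$. So (H1) and (H2) give functorial holomorphic germs $\alpha_Y:(Y,y)\to\mathfrak g(Y)_{\mathbb C}$ with

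$$\theta(\alpha_Y(y'))=\int_y^{y'}\theta\qquad(\theta\in F^1H^1(Y)).\qquad(2)$$

**Lemma 4.** Let $u_0,\dots,u_m\in M$ be nonconstant, and suppose that $V(u_0)\cap(V(u_1)+\dots+V(u_m))\ne0$. Then, after shrinking,

$$h_0(u_0)=h_1(u_1)+\dots+h_m(u_m)$$

for holomorphic functions $h_j$ with $h_0$ nonconstant.

*Proof.* This is clear if $E(u_0)=E(u_j)$ for some $j\ge1$. So we may assume that all the fields are different.

Lemmas 2 and 3 give a nonzero triangular subspace of $\Phi_0\cap(\Phi_1+\dots+\Phi_m)$. Its first basis element is a nonzero closed form $\eta_0=\eta_1+\dots+\eta_m$ with $\eta_j\in\Phi_j$. By Lemma 3 with the indices permuted, each $\eta_j$ lies in a triangular space $S_j\subset\Phi_j$. We take $S_0=\mathbb C\eta_0$.

Choose smooth affine varieties $Y_j$, with function fields contained in $E_j$, on which the forms of $S_j$ are regular. Choose a smooth affine $Z$ whose function field is their compositum, with morphisms $p_j:Z\to Y_j$. After shrinking, the coordinate functions of $Z$ define a holomorphic map $s:U\to Z$ with Zariski dense image. Take the images of one point of $U$ as base points.

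The space $S=S_1+\dots+S_m$ is triangular. Hence its dual $\mathfrak n$ is a nilpotent Lie algebra, of class at most $c$ say. The identity of $S$ is an $\mathfrak n$-valued form on $Z$ satisfying the Maurer–Cartan equation. Its holonomy induces a homomorphism $\rho:\mathfrak g(Z)\to\mathfrak n$.

The composite of $\rho$ with $\mathfrak n\to S_j^*$ factors through $\mathfrak g(Y_j)$, and $\mathfrak n\to\bigoplus_{j\ge1}S_j^*$ is injective. So $\rho$ kills

$$\mathfrak k=\ker\Big(\mathfrak g(Z)\to\bigoplus_{j\ge1}\mathfrak g(Y_j)\Big).$$

The cohomology class of $p_0^*\eta_0$ is the composite of $\rho$ with evaluation at $\eta_0\in S$. It therefore kills $\mathfrak k$ too.

Let $H$ consist of the classes in $H^1(Y_0,\mathbb Q)$ whose pull-back kills $\mathfrak k$. By (H1) it is a mixed Hodge substructure, and $[\eta_0]\in H_{\mathbb C}$. Moreover $[\eta_0]\ne0$. Otherwise the algebraic de Rham theorem would give $\eta_0=df$ with $f\in E_0$. Then $\eta_0\in W_0$ would force $f'=0$, so $\eta_0=0$.

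Thus $H\ne0$, and the morphism $Y_0\to A$ of (H3) is nonconstant. By Zariski density its composite with $p_0s$ is nonconstant. So some $\theta\in F^1H$ has nonzero pull-back to $U$.

The functional $p_0^*\theta$ kills $\mathfrak k$. It therefore equals $\sum_{j\ge1}\lambda_j\circ p_{j*}$ for some linear functionals $\lambda_j$ on $\mathfrak g(Y_j)_{\mathbb C}$. By (2) and functoriality,

$$\int p_0^*\theta=\sum_{j\ge1}\lambda_j\circ\alpha_{Y_j}\circ p_j$$

near the base point of $Z$. Compose with $s$. The coordinates of $p_js$ belong to $E_j$, so the $j$-th term is a function of $u_j$. The left side is a nonconstant function of $u_0$. ■

We can now construct functions of increasing depth.

**Definition.** A holomorphic function $a$ is *$e$-hard* if it belongs to $K_r$ for some $r$, and some slope $\partial_ia/\partial_ja$, with $\partial_ja\neq0$, stays outside $K_e$ after every shrinking.

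If $a$ is $e$-hard, so is every nonconstant function of $a$, and no such function belongs to $K_e$. By slicing, a sum of $e$-hard functions in disjoint sets of variables is $e$-hard. Below, $x,y,z$ denote disjoint sets of variables.

**Lemma 5.** Let $b(y)$ and $c(z)$ be $e$-hard, and let $v=b+c$. Suppose that $\sum_kq_k\,g_k(v)=0$, where the $g_k$ and the $q_k\in K_e$ are holomorphic. Then for every point $P$ the one-variable function $\sum_kq_k(P)g_k$ vanishes near $v(P)$.

*Proof.* We claim that $\delta v\notin V(v)+\Lambda_e$. Suppose otherwise, and apply $\mathcal L_i$ for any variable $y_i$. We obtain $\delta\partial_ib=\xi+\xi'$ with $\xi\in V(v)$ and $\xi'\in\Lambda_e$.

By (1), $\delta\partial_ib$ lies in a sum of spaces $V(u)$ with $u$ depending only on $y$. If $\xi\ne0$, Lemma 4 gives $h(v)=\sum h_j(u_j)$ with $h$ nonconstant. Here each $u_j$ depends only on $y$ or belongs to $K_{e-1}$, the second case being absent if $e=0$. Fixing $y$ puts a nonconstant function of $c$ in $K_e$, which is impossible.

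So $\xi=0$, and $\partial_ib\in K_e$ for every $i$. Fixing $z$ contradicts the hardness of $b$. This proves the claim.

Applying $\delta$ to the given relation yields $\big(\sum q_kg_k'(v)\big)\delta v\in V(v)+\Lambda_e$. Hence $\sum q_kg_k'(v)=0$. By iteration, all derivatives of $\sum q_k(P)g_k$ vanish at $v(P)$. ■

An *exponential polynomial* is a solution of a nontrivial homogeneous linear differential equation with constant coefficients.

**Lemma 6.** Let $a(x),b(y),c(z)$ be $e$-hard, and let $w=a+b+c$. If $h(w)=\sum_{l=1}^mh_l(u_l)$ with all $u_l\in K_e$, then $h$ is an exponential polynomial.

*Proof.* Let $\partial_ia/\partial_ja$ witness the hardness of $a$. By slicing it is outside $K_e$, and hence transcendental over $K_e$.

The derivatives of $h(w)$ of order at most $r$ in $x_i,x_j$ lie in the $K_e$-span of the $m(r+1)$ functions $h_l^{(k)}(u_l)$, $k\le r$. There are $(r+1)(r+2)/2$ such derivatives. So some nonzero linear differential operator in $\partial_i,\partial_j$, with coefficients in $K_e$, kills $h(w)$.

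If this operator has order $r$, the chain rule gives $\sum_{k\le r}q_kh^{(k)}(w)=0$. The $q_k$ are polynomials over $K_e$ in the derivatives of $a$. The coefficient $q_r$ is a nonzero homogeneous polynomial evaluated at $(\partial_ia,\partial_ja)$, so $q_r\ne0$. Shrink until $q_r$ has no zeros, fix $x$, and apply Lemma 5. ■

**Lemma 7.** Let $\psi$ be real analytic and transcendental near 0, with $\psi(0)=0$ and $\psi'(0)\psi''(0)\ne0$. There are one-input $\psi$-networks $\chi,\zeta$ without biases such that, near 0:

1. neither $\chi$ nor any $\exp(\kappa\chi)$ with $\kappa\in\mathbb C\setminus\{0\}$ is an exponential polynomial;
2. $\zeta'$ and $\zeta''$ are algebraically independent.

One hidden layer suffices for $\chi$ unless $\psi$ is an exponential polynomial, and for $\zeta$ unless $\psi'$ is algebraic. In these two cases, which exclude each other, two layers suffice.

*Proof.* 1. If $\psi$ is an exponential polynomial, take $\chi=\psi\circ\psi$. An entire function of positive order, composed with a transcendental entire function, has infinite order [18]. So $\chi$ is not an exponential polynomial. Neither is $\exp(\kappa\chi)$, since by Hadamard's theorem $\chi$ would then be affine.

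Suppose instead that $F=\exp(\kappa\psi)$ is an exponential polynomial with $\kappa\neq0$. Then $F$ has zeros, again by Hadamard's theorem. Choose $\lambda\in(0,1)$ such that $F(t)$ and $F(\lambda t)$ have no common zero, and take $\chi(t)=\psi(t)-\psi(\lambda t)$. The meromorphic function $\kappa\chi'$ has both positive and negative residues. So $\chi$ is not entire, and no nonzero multiple of $\chi'$ is the logarithmic derivative of an entire function.

In the remaining case take $\chi=\psi$.

2. Let $p_1,p_2$ be algebraically independent. We claim that one of $p_1$, $p_2$, $p_1+p_2$ is algebraically independent of its own derivative. Otherwise $dp_i'=(p_i''/p_i')\,dp_i$ for $i=1,2$, and

$$0=d(p_1+p_2)\wedge d(p_1'+p_2')=\big(p_2''/p_2'-p_1''/p_1'\big)\,dp_1\wedge dp_2 .$$

This makes $p_2$ an affine function of $p_1$, a contradiction. So it suffices to find two networks of the same depth with algebraically independent derivatives. Put $p=\psi'$.

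If $p$ is algebraic, take $\psi(\psi(t))$ and $\psi(2\psi(t))$. The ratio of their derivatives is $2p(2\psi)/p(\psi)$. This algebraic function of $\psi$ is nonconstant because $p(0)p'(0)\ne0$. So $\psi$, then $p$, and then $t$ are algebraic over the two derivatives, which are therefore independent.

Let $p$ be transcendental. We may assume that $p'$ is algebraic over $\mathbb C(p)$, since otherwise $\zeta=\psi$ works. It suffices to show that $p(t)$ and $p(\lambda t)$ are independent for some $\lambda\in(0,1)$.

If not, one finite set of monomials $p(t)^ip(\lambda t)^j$ is linearly dependent for uncountably many $\lambda$. Its Wronskian in $t$ then vanishes identically in $(\lambda,t)$. So $p(\lambda t)$ is algebraic over $k(p(t))$, where $k$ is the field of meromorphic functions of $\lambda$. The same holds for $p'(\lambda t)$ and, by differentiating in $\lambda$, for $tp'(\lambda t)$. Thus $t$ and $p(t)$ are algebraically dependent over $k$, and hence over $\mathbb C$. This is a contradiction. ■

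**Theorem 1.** Let $\psi:\mathbb R\to\mathbb R$ be analytic and transcendental on some open interval. For every $e\ge0$ there is a $\psi$-network with at most $3e+2$ hidden layers that agrees with no formula of depth at most $e$ on any nonempty open subset of the cube. If on that interval $\psi$ is not an exponential polynomial and $\psi'$ is not algebraic, then $2e+1$ hidden layers suffice.

*Proof.* Biases allow us to replace $\psi(t)$ by $\psi(t_0+t)-\psi(t_0)$, so we may assume the hypotheses of Lemma 7. Let superscripts denote copies in disjoint sets of variables, and let $s_1,s_2$ be new variables at each step. Define

$$a_0=\zeta(s_1)+\tau_2(s_2),\qquad w=a_e^{(1)}+a_e^{(2)}+a_e^{(3)},$$

$$v=\chi(w^{(1)})+\chi(w^{(2)})+\chi(w^{(3)}),\qquad a_{e+1}=\zeta\big(v+\tau_1(s_1)\big)+\tau_2(s_2).$$

Here $\tau_1,\tau_2$ are the iterates of $\psi$ that give the summands equal numbers of layers. These networks have the stated depths and are holomorphic near the origin. We prove by induction that $a_e$ is $e$-hard.

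The slope $\zeta'(s_1)/\tau_2'(s_2)$ is transcendental, so $a_0$ is 0-hard.

Let $a_e$ be $e$-hard. Then so are $w$ and $\chi(w)$. We claim that no identity

$$h(v)=\sum_jh_j(u_j),\qquad u_j\in K_e,\quad h\text{ nonconstant},\qquad(3)$$

holds on any polydisc. Suppose that one does. Lemma 6, applied to $v$, shows that $h$ is an exponential polynomial. Now fix the variables of $w^{(2)}$ and $w^{(3)}$, and apply Lemma 6 to $w^{(1)}$. It shows that $h(\chi(t)+c)$ is an exponential polynomial in $t$ for all $c$ in a nonempty open set.

The corresponding translates $h(\cdot+c)$ span a finite-dimensional space, which therefore contains all their derivatives. Since $h$ is nonconstant, this space contains $t$ or some $\exp(\kappa t)$ with $\kappa\ne0$. So $\chi$ or $\exp(\kappa\chi)$ is an exponential polynomial, contrary to Lemma 7. The claim follows.

Suppose that the slope of $a_{e+1}$ with respect to $s_1,s_2$ lies in $K_{e+1}$ on some polydisc. The functions $\tau_i'(s_i)$ lie in $K_1$. So $\zeta'(v+\tau_1(s_1))$ lies in $K_{e+1}$, and by differentiation so does $\zeta''(v+\tau_1(s_1))$.

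Fixing $s_1,s_2$ gives algebraically independent $f,g\in E(v)\cap K_{e+1}$. Then

$$0\ne g'df-f'dg=g'\delta f-f'\delta g\in V(v)\cap\Lambda_{e+1}.$$

By (1) and Lemma 4 we obtain an identity (3), which is impossible. So $a_{e+1}$ is $(e+1)$-hard.

Finally, rescale the inputs so that the cube lies in the neighbourhood of the origin used above, and apply part 3 of Lemma 1. ■

The bound $2e+1$ applies to the logistic function, $\tanh$, softplus, GELU and SiLU. For the logistic function it is optimal.

**Theorem 1 bis (Logistic Version).** Let $\sigma(t)=1/(1+\exp(-t))$. Every $\sigma$-network with $L\ge1$ hidden layers equals a formula of depth at most $\lceil L/2\rceil$. Some such network equals no formula of smaller depth.

*Proof.* With the hedges $g_j(t)=\exp(-w_j\sigma(t))$ we have

$$\sigma\Big(b+\sum_jw_j\sigma(u_j)\Big)=\Big(1+\exp(-b)\prod_jg_j(u_j)\Big)^{-1}.$$

So two layers cost one level of hedges. For the lower bound, use $a_e$ if $L=2e+1$ and $\sigma(a_e)$ if $L=2e+2$. Both are $e$-hard. ■

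**Definition.** A logic on $[0,1]$ is *semialgebraic up to scale* if some increasing bijection $g$ of $[0,1]$, analytic on a dense open set, conjugates all its truth functions to semialgebraic ones.

**Examples.** The Łukasiewicz, Gödel, product and Hamacher logics qualify with $g$ the identity. The Frank t-norm of parameter $s\in(0,\infty)\setminus\{1\}$, together with its conorm, its residuum and $1-a$, qualifies with $g(a)=(s^a-1)/(s-1)$. So does any continuous Archimedean t-norm with a piecewise analytic generator, together with its residuum.

**Corollary 1.** Let $\psi$ be as in Theorem 1. There is a $\psi$-network with at most eight hidden layers (five if $\psi=\sigma$) that cannot be written as $\sum_j\beta_j\psi_j(P_j(t_j(x)))$ with hedges $\psi_j$, affine maps $t_j$, and propositions $P_j$ of logics that are semialgebraic up to scale.

*Proof.* Each summand applies $g$ to affine functions, then a semialgebraic function, and then the hedge $\psi_j\circ g^{-1}$. The sum has depth at most 2, however long the $P_j$ are. Apply Theorem 1 with $e=2$. ■

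## 3 Bounded nesting requires a rational activation

From now on $\psi$ is piecewise analytic. Every nonempty open set contains a smaller one on which a given $\psi$-formula is an expression in real constants, $+$, $\times$ and the pieces of $\psi$, with no greater nesting. When we build networks from one piece, we translate it to be defined near 0 and to vanish there. We then rescale the inputs as before.

**Lemma 8.** Let $k$ be algebraically closed of characteristic zero. Two finite extensions of $k(t)$ with no common finite branch point are linearly disjoint.

*Proof.* The intersection of their Galois closures is unramified over the affine line. By the Riemann–Hurwitz formula it is $k(t)$. ■

**Lemma 9.** If all pieces of $\psi$ are algebraic and one is not rational, then $\nu(\psi)=\infty$.

*Proof.* Let the pieces have degree at most $m$. A $\psi$-formula of depth $e$ lies locally in a tower of $e$ extensions of $\mathbb C(x)$, each generated by elements of degree at most $m$. If an automorphism of the algebraic closure fixes one field of the tower pointwise, its $m!$-th power fixes the next. So under any single automorphism over $\mathbb C(x)$, the orbit of the formula has at most $(m!)^e$ elements.

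Take a non-rational piece, with irreducible equation $Q(t,\psi(t))=0$. Define the networks

$$f_1=\psi(x_1),\qquad f_n=\psi(f_{n-1}+s),$$

where $s$ is the $(n-1)$-fold iterate of $\psi$ at $x_n$. It suffices to find an automorphism over $\mathbb C(x_1,\dots,x_n)$ under which the orbit of $f_n$ has at least $2^{n-1}$ elements.

We use induction, the case $n=1$ being trivial. Let $k$ be the algebraic closure of $\mathbb C(x_1,\dots,x_{n-1})$. Let $\gamma$ be the automorphism of $k$ already found, with orbit $b_1=f_{n-1},b_2,\dots,b_l$. No $b_i$ is constant. No difference $b_i-b_j$ with $i\ne j$ is constant either, since the orbit is finite.

Let $N_i$ be the splitting field of $Q(s+b_i,\cdot)$ over $k(s)$. Its finite branch points lie in $\mathbb C-b_i$. Those of $N_0=k(s,x_n)$ lie in $\mathbb C$. By Lemma 8, $N_1$ is linearly disjoint from $N_0N_2\cdots N_l$.

Extend $\gamma$ to the algebraic closure of $k(x_n)$ so that it fixes $x_n$ and $s$. It permutes $N_1,\dots,N_l$ cyclically, and $f_n\in N_1\setminus k(s)$. So the length of the orbit of $f_n$ is a multiple of $l$.

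If $\gamma^lf_n=f_n$, choose an automorphism $\gamma_1$ that fixes $N_0N_2\cdots N_l$ and moves $f_n$. Then $\gamma_1\gamma$ is another such extension, and $(\gamma_1\gamma)^lf_n=\gamma_1f_n\ne f_n$. In either case we obtain an orbit of length at least $2l$. ■

The next lemma is a version in several variables of a theorem of Schinzel [20].

**Lemma 10.** Let $F_1(x),F_2(y),F_3(z)$ be nonconstant complex rational functions in disjoint sets of variables, and let $q\in\mathbb C$. The set where all three are regular and $F_1+F_2+F_3=q$ is irreducible.

*Proof.* Every component is a hypersurface. It dominates the $z$-space, since otherwise $F_1+F_2$ would be constant. So it suffices to prove that $F_1+F_2=c$ is irreducible over the algebraic closure $k$ of $\mathbb C(z)$, where $c=q-F_3\notin\mathbb C$.

For the same reason, each component of this fibre dominates both the $x$-space and the $y$-space. It therefore corresponds to a minimal prime of $k(x)\otimes_{k(t)}k(y)$, where $t=F_1=c-F_2$. The algebraic closures of $k(t)$ in the two factors have their finite branch points in $\mathbb C$ and in $c-\mathbb C$, respectively. They are linearly disjoint by Lemma 8, so the tensor product is a domain. ■

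Let $R$ be a rational piece with a pole $p\in\mathbb C$. Let $v_0$ be a single variable, and put

$$v_{k+1}(x,y,z)=R(v_k(x))+R(v_k(y))+R(v_k(z)).$$

Put $B_0(q)=\{q\}$. For $k\ge1$, let $B_k(q)$ be the closure of the set given by Lemma 10 for the equation $v_k=q$. These sets are irreducible, and

$$B_{k+1}(q)\text{ contains }(x,y,z)\text{ whenever two of }x,y,z\text{ lie in }B_k(p).\qquad(4)$$

Indeed, take general $x,y\in B_k(p)$ and general $z$. By the open mapping theorem, $R(v_k)$ takes all sufficiently large values in any neighbourhood of $x$, and likewise of $y$. So $v_{k+1}(x',y',z)=q$ has solutions arbitrarily near $(x,y,z)$. Taking closures proves (4).

**Lemma 11.** If all pieces of $\psi$ are rational without real poles, and one is not a polynomial, then $\nu(\psi)=\infty$.

*Proof.* Let $R$ be that piece, and let $f=R(v_{L-1})$. Consider the irreducible varieties

$$Y_k=B_{L-k}(p)^{3^{k-1}},\qquad 1\le k\le L.$$

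The complex conjugate $\overline{Y_k}$ is obtained by replacing $p$ with $\bar p$. So (4) gives $Y_{k+1}\subset Y_k\cap\overline{Y_k}$. Call a rational function *singular on $Y_k$* if it is regular at no point of $Y_k$. The function $f$ is singular on $Y_1$.

Suppose that an expression of depth $e$ is singular on $Y_k$. A minimal singular subexpression has the form $R_i(u)$, where $R_i$ is a piece and $u$ has depth less than $e$. Here $u$ is regular at a general point of $Y_k$, and is constantly equal there to a pole $q$ of $R_i$.

Since $u$ has real coefficients, it equals $\bar q\ne q$ at general points of $\overline{Y_k}$. By continuity, $u$ is singular on $Y_{k+1}$ if $k<L$. Repeating this $L$ times shows that every expression for $f$ has depth at least $L$. ■

**Theorem 2.** For every piecewise analytic $\psi$, the number $\nu(\psi)$ is given by (II).

*Proof.* Theorem 1 and Lemmas 9 and 11 give all the infinite cases.

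In the other cases, let the pieces be rational functions $R_i$ on closed intervals $J_i$. By continuity $R_i$ has no pole in $J_i$. If $c_i$ is the nearest-point projection onto $J_i$, then

$$\psi(t)=\text{const}+\sum_iR_i(c_i(t)).\qquad(5)$$

Each $c_i$ is built from $\max$ and $\min$. So $\nu(\psi)=0$ when all $R_i$ are polynomials.

Suppose that a piece $R=A/B$, in lowest terms, has a real pole $p$. Then $\nu(\psi)\ge1$, because $\psi$-formulas of depth 0 are piecewise polynomial.

Consider the quotients $f/g$ of $\psi$-formulas of depth 0 with $g>0$ on the cube. They are closed under $+$, $\times$, $\max$, $\min$ and inversion of functions without zeros. By (5) they are closed under $\psi$, so they include all $\psi$-networks. It remains to express $1/g$ with depth 1.

Write $B=(t-p)B_1$ and $A=A(p)+(t-p)A_1$. On the interval of $R$,

$$\frac1{t-p}=\frac{B_1(t)\psi(t)-A_1(t)}{A(p)}.$$

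Substituting $t=p+\kappa s$ for a suitable real $\kappa$ expresses $1/s$ with depth 1 near any given $s_0>0$. Finitely many such expressions, glued as in (5), cover the range of $g$. ■

**Examples.** We have $\nu=0$ for the ramp and for the hedge "very", which is $t^2$ on $[0,1]$. We have $\nu=1$ for $t/(1+|t|)$. We have $\nu=\infty$ for the logistic function, the cosine squasher, $t/(1+t^2)$, and the hedge "more or less", which is $\sqrt t$ on $[0,1]$.

**Theorem 2 bis (Network Version).** Let $\psi$ be piecewise analytic but not piecewise linear, with $\nu(\psi)\ne1$. For every $L\ge1$, some $\psi$-network with $L+1$ hidden layers equals no $\psi$-network with at most $L$ hidden layers. This applies to every non-affine $\psi$ that is analytic on $\mathbb R$.

*Proof.* Suppose that the pieces are polynomials, of largest degree $m\ge2$. With at most $L$ layers the local degree is at most $m^L$. Iterating a piece of degree $m$ gives degree $m^{L+1}$ with $L+1$ layers.

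Otherwise $\nu(\psi)=\infty$. Suppose that every network with $L+1$ layers could be reduced to at most $L$ on the cube. By rescaling, the same would hold on every bounded set. Repeatedly replacing the top $L+1$ layers would then reduce any network to at most $L$ layers. This gives $\nu(\psi)\le L$, a contradiction. ■

We finish with the form (I) itself, allowing arbitrary affine maps $t_j$ into cubes of any dimension.

**Corollary 2.** Let $\psi$ be a piecewise analytic squashing function that is 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. All $\psi$-networks have the form (I) if and only if $\psi$ is piecewise linear.

*Proof.* Let $\psi$ be piecewise linear. Every $\psi$-network $f$ is a maximum of minima of affine functions [16]. Choose $c\in(0,1)$ near which $\psi$ is affine and nonconstant. Maxima and minima are Łukasiewicz connectives, so for small $\varepsilon>0$ the function $c+\varepsilon f$ has the form $P(t(x))$. Then $f$ is a linear combination of $\psi(P(t(x)))$ and $\psi(1)$.

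Conversely, (I) has depth 1, so all pieces are rational by Theorem 2. On some open set, (I) is a sum of pieces evaluated at affine functions.

Suppose that a piece $R$ has a pole $p\in\mathbb C$. Then $R(v_1)$ has a pole along the irreducible surface $B_1(p)$. By (4) this surface contains the three lines through $(p,p,p)$ parallel to the axes, so it is not a plane. But the poles of the sum lie on finitely many planes.

Hence all pieces are polynomials, of largest degree $m$ say. Composing a piece of degree $m$ with itself gives $m^2\le m$. So $\psi$ is piecewise linear. ■

## 4 Discussion and Concluding Remarks

Reading the activation as a modifier that is applied once works for one hidden layer under the hypotheses of [7]. Among piecewise analytic activations it extends to all depths only in the piecewise linear case. Adding the product brings in the first two lines of (II), and allowing any fixed amount of further nesting brings in nothing else. For a transcendental activation, no choice of analytic hedges reduces the depth of all networks by more than a constant factor. Some regularity of the hedges is essential here, by Kolmogorov's theorem [14].

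The results have four limits.

- They concern exact equality. They give no bound on the size of approximating formulas.
- The hard networks have more inputs as their depth grows. We do not know whether Theorem 1 holds with a fixed number of inputs.
- When $\nu(\psi)=1$, the reduction uses products, maxima and minima. We have not decided for which of these activations the hierarchy of plain networks collapses.
- A logic may combine connectives that no single change of scale makes semialgebraic. Corollary 1 does not cover it. If its connectives are formulas in our sense, Theorem 1 shows only that it cannot express deep transcendental networks with bounded nesting.

## References

[1] Amato, P., Di Nola, A. and Gerla, B. (2002). Neural networks and rational Łukasiewicz logic. *Proceedings of NAFIPS 2002*, pp. 506–510.

[2] Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics* 93, pp. 252–268.

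[3] Blázquez-Sanz, D., Casale, G., Freitag, J. and Nagloo, J. (2021). A differential approach to Ax-Schanuel, I. arXiv:2102.03384.

[4] Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

[5] Bridson, M., Howie, J., Miller, C. and Short, H. (2013). On the finite presentation of subdirect products and the nature of residually free groups. *American Journal of Mathematics* 135, pp. 891–933.

[6] Brunck, F., Hertrich, C., Rueß, K., Stade, J. and Yehudayoff, A. (2026). Two ReLU layers is all you need. arXiv:2610.28587.

[7] Castro, J.L. and Trillas, E. (1998). The logic of neural networks. *Mathware & Soft Computing* 5, pp. 23–37.

[8] Deligne, P. (1971, 1974). Théorie de Hodge II, III. *Publications Mathématiques de l'IHÉS* 40, pp. 5–57, and 44, pp. 5–77.

[9] Fefferman, C. (1994). Reconstructing a neural net from its output. *Revista Matemática Iberoamericana* 10, pp. 507–555.

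[10] Filom, K., Kording, K.P. and Farhoodi, R. (2020). PDE constraints on smooth hierarchical functions computed by neural networks. arXiv:2005.08859.

[11] Hain, R. and Zucker, S. (1987). Unipotent variations of mixed Hodge structure. *Inventiones Mathematicae* 88, pp. 83–124.

[12] Heiman, D., Kuusisto, A. and Turunen, E. (2026). Neural networks as fuzzy logic formulas. arXiv:2605.03064.

[13] Jacobson, N. (1943). *The Theory of Rings*. American Mathematical Society.

[14] Kolmogorov, A.N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR* 114, pp. 953–956.

[15] Ostrowski, A. (1920). Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Mathematische Zeitschrift* 8, pp. 241–298.

[16] Ovchinnikov, S. (2002). Max-min representation of piecewise linear functions. *Beiträge zur Algebra und Geometrie* 43, pp. 297–302.

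[17] Pereira, J.V. and Pirio, L. (2015). *An Invitation to Web Geometry*. Springer.

[18] Pólya, G. (1926). On an integral function of an integral function. *Journal of the London Mathematical Society* 1, pp. 12–15.

[19] Rogov, V. (2025). O-minimal geometry of higher Albanese manifolds. arXiv:2505.07632.

[20] Schinzel, A. (1985). Reducibility of polynomials in several variables II. *Pacific Journal of Mathematics* 118, pp. 531–563.

[21] Vlačić, V. and Bölcskei, H. (2021). Affine symmetries and neural network identifiability. *Advances in Mathematics* 376, 107485.

[22] Zhang, Y. and Bölcskei, H. (2024). Extracting formulae in many-valued logic from deep neural networks. arXiv:2401.12113.
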